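# Identifiability of binned Gaussian mixtures with arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### Motivation: correlated clusters seen through a grid

Replacing a huge sample by its counts on a Cartesian grid saves memory. Model-based clustering of the counts makes sense only if the bin probabilities still determine the mixture. For mixtures of at most $K$ Gaussians with **diagonal** covariance matrices, this holds with $4K-2$ cut points on each axis [Antonazzo, Biernacki and Keribin 2021], cited below as [ABK 2021].

The diagonal hypothesis forbids any correlation inside a cluster. Without it, the bin probabilities of a component no longer factor along the axes, and the number of parameters grows quadratically with the dimension $D$. This paper removes the hypothesis, with a number of cut points per axis that remains independent of $D$.

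### Approaches

- **Raw data.** Gaussian mixtures are identifiable [Yakowitz and Spragins 1968], even from finitely many projections [Belkin and Sinha 2010; Fraiman et al. 2024]. These results use entire distributions.
- **Binned data.** Estimation methods allow correlations [Cadez et al. 2002; Ranalli and Rocci 2016]. The closest identifiability theorem I know is the diagonal one of [ABK 2021].
- **Generic measurements.** An analytic model with $r$ parameters is identified by $2r+1$ generic evaluations [Sontag 2002; see also Alberti et al. 2026]. Applied to the distribution function, this asks for about $KD^2$ generic cut points per axis. It says nothing about a prescribed grid, such as a regular one.

### The results in a nutshell

| | Covariances | Cut points per axis | Grids | Mixtures identified |
|---|---|---|---|---|
| [ABK 2021] | diagonal | $4K-2$ | all | all |
| via [Sontag 2002] | arbitrary | order $KD^2$ | almost all | all |
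| **Proposition 1** | arbitrary | $4K-2$ (7 if $K=2$) | almost all | all |
| **Proposition 2** | arbitrary | $25K^8$ ($25K^3$ if $D=2$) | all | all |
| **Proposition 3** | arbitrary | $4K-2$ | all | almost all |

## 2. Model

### Finite Gaussian mixtures

Let $\mathcal M_K$ be the set of laws on $\mathbb R^D$ of the form
$$P=\sum_{k=1}^{K'}\pi_k\,\mathcal N(\boldsymbol\mu_k,\boldsymbol\Sigma_k),\qquad K'\le K,\quad \pi_k>0,\quad \sum_k\pi_k=1,$$
with distinct components and arbitrary positive definite $\boldsymbol\Sigma_k$. Distinct Gaussian laws are linearly independent [Yakowitz and Spragins 1968], so $P$ determines its parameters up to labels.

### Binned data

A grid is a product $G=G_1\times\dots\times G_D$, where $G_d\subset\mathbb R$ consists of $R_d$ cut points. It divides $\mathbb R^D$ into $\prod_d(R_d+1)$ bins $\mathcal B_b$. The bin counts of $n\ge1$ independent observations are multinomial with probabilities $P(\mathcal B_b)$.

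The grid *identifies* $P$ if no other element of $\mathcal M_K$ has the same bin probabilities. The binned model is *identifiable* on $G$ if $G$ identifies every $P\in\mathcal M_K$. Listing cut points in increasing order makes the grids of given sizes an open subset of $\mathbb R^{R_1+\dots+R_D}$. "Null" refers to Lebesgue measure.

### Marginal binned data

The bin-marginal model of [ABK 2021] retains only $\boldsymbol m=(\boldsymbol m_1,\dots,\boldsymbol m_D)$, where $\boldsymbol m_d$ is the histogram of coordinate $d$.

## 3. Identifiability

**Proposition 1 (Full binned mixtures, almost every grid).** *Suppose that $R_d\ge4K-2$ for all $d$, and that $R_d\ge7$ for all $d$ if $K=2$. Then the binned model is identifiable on every grid outside a closed null set.*

Thus, after an arbitrarily small random perturbation of its cut points with a joint density, such a grid almost surely identifies all mixtures at once. This includes mixtures with equal weights or coinciding marginals. For $K\ne2$ the threshold cannot be lowered (Section A.6).

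**Proposition 2 (Full binned mixtures, every grid).** *Let $M=\min\{D,\,2\lfloor\log_2 2K\rfloor\}$. The binned model is identifiable on every grid with*
$$R_d\ge5^MK^3,\qquad d=1,\dots,D.$$
*In particular, $R_d\ge25K^8$ suffices in every dimension.*

**Proposition 3 (Full binned mixtures, generic identifiability).** *Every grid with $R_d\ge4K-2$ for all $d$ identifies almost every mixture with $K$ components, among all elements of $\mathcal M_K$.*

The proofs are in the appendix and use three known results. Here $Z(f)$ is the number of distinct real zeros of $f$.

**Proposition A** [Valiant 2012, Prop. 11.5]. *If $f\not\equiv0$ is a linear combination of $N$ univariate Gaussian densities, then $Z(f)\le2N-2$.*

**Proposition B** [Koiran et al. 2015, Thm. 9, after Voorhoeve and van der Poorten 1975]. *Let $f_1,\dots,f_r$ be linearly independent analytic functions on $\mathbb R$, and let $W_s$ be the Wronskian of $f_1,\dots,f_s$. Then $Z(f_1+\dots+f_r)\le r-1+2\sum_{s\le r}Z(W_s)$.*

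The same bound holds for every nonzero combination $f=\sum_{j\le s}\alpha_jf_j$ with $\alpha_s\ne0$. Indeed, replacing $f_s$ by $f-\sum_{j<s}f_j$ only multiplies $W_s$ by $\alpha_s$.

**Proposition C** [Plackett 1954]. *Let $\Phi_2(x,y;\rho)$ be the standard bivariate normal distribution function with correlation $\rho$. Then $\partial_\rho\Phi_2$ equals the corresponding density.*

The passage from full to marginal counts is due to [ABK 2021] and does not involve the covariances. It gives the following consequence.

**Proposition 4 (Marginal-binned mixtures).** *Propositions 1–3 remain true when the bin probabilities are replaced by the joint law of $\boldsymbol m$.*

*Proof.* Fix a bin $\mathcal B_b$. The event that each histogram $\boldsymbol m_d$ is concentrated on the $d$-th side of $\mathcal B_b$ has probability $P(\mathcal B_b)^n$. ∎

## 4. Discussion

### Sum-up

For $K\neq2$ and almost every grid, arbitrary covariances cost no additional cut point. On a prescribed grid, a number of cut points polynomial in $K$ suffices, whatever the dimension. Proposition 4 concerns the joint law of the histograms. It does not extend to a composite likelihood built from one-dimensional margins, which does not depend on the correlations.

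### Open questions

I have not proved that the exceptional set in Proposition 1 is empty, except when $K=1$ or $D=1$, and I know no grid belonging to it. For $K=2$, whether six cut points can replace seven in that proposition remains open. The exponents in Proposition 2 are not claimed to be optimal.

## Appendix: Identifiability (proofs)

### A.1 Critical grids

A *signed mixture* is a measure $\nu=\sum_{k=1}^Nc_k\gamma_k$ with $N\le2K$, real coefficients $c_k$ and nondegenerate Gaussian laws $\gamma_k$. When $\nu\neq0$, take the $\gamma_k$ distinct and the $c_k$ nonzero. Marginals of signed mixtures are signed mixtures. Write $F$ for the distribution function of $\nu$, and $G_S=\prod_{d\in S}G_d$.

- $\nu$ is *invisible* on $G$ if every bin has mass zero. Equivalently, $F$ vanishes on $\prod_d(G_d\cup\{+\infty\})$.
- $G$ is *separating* if no nonzero signed mixture is invisible on it.
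- $G$ is *critical* if it is not separating, but $G_S$ is separating for every nonempty proper subset $S$ of its axes.

A difference of two elements of $\mathcal M_K$ is a signed mixture. Hence **if the model is not identifiable on $G$, some $G_S$ is critical**.

**Lemma 1.**

*(a) A one-dimensional grid with at least $4K-2$ cut points is separating.*

*(b) If $R_1,R_2\ge2j-1$, any $j$ distinct bivariate Gaussian densities are linearly independent as functions on $G_1\times G_2$.*

*Proof.* Part (a) is the univariate step of [ABK 2021]. The density of an invisible $\nu$ has a zero inside each of at least $4K-1$ bins, so it vanishes by Proposition A.

For (b), take a combination vanishing on $G_1\times G_2$. On any line it is a combination of at most $j$ univariate Gaussian densities. By Proposition A it vanishes on each horizontal line of the grid, and then on every vertical line of the plane. ∎

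Now let $G$ be a critical grid of dimension $q\ge2$, and let $\nu\ne0$ be invisible on it. For $T\subset[q]=\{1,\dots,q\}$, group the components of $\nu$ into *$T$-classes* according to their marginal on $T$. Let $\kappa_T$ be the number of classes, with $\kappa_\emptyset=1$.

**Lemma 2.**

*(a) If $T\ne[q]$, the $c_k$ sum to zero on each $T$-class.*

*(b) Each $T$-class has at least $2^{\lceil(q-|T|)/2\rceil}$ elements. In particular,*
$$\kappa_T\le2K\cdot2^{-\lceil(q-|T|)/2\rceil},\qquad 2^{\lceil q/2\rceil}\le2K.\tag{1}$$

*(c) For each axis $d$ there is $y\in\prod_{e\ne d}G_e$ such that $F$ is not identically zero on the line in direction $d$ with remaining coordinates $y$.*

Call a line as in (c) *active*. The doubling argument for (b) is the familiar one for supports of null designs [Frankl and Pach 1983].

*Proof.* (a) The total mass is zero. For nonempty $T\neq[q]$, the marginal of $\nu$ on $T$ is invisible on the separating grid $G_T$, hence zero. Apply linear independence.

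(b) Use downward induction on $|T|$, the case $T=[q]$ being trivial. If $T\ne[q]$, a $T$-class contains two components by (a). They differ in a mean or a covariance entry, so their marginals differ on some $T'\supsetneq T$ with $|T'|\le|T|+2$. The class therefore contains at least two $T'$-classes. Its size is at least $2\cdot2^{\lceil(q-|T'|)/2\rceil}\ge2^{\lceil(q-|T|)/2\rceil}$.

(c) Take $d=1$ and suppose that $F(x,y)=0$ for all $x\in\mathbb R$ and $y\in G_2\times\dots\times G_q$. By (a), this also holds when some coordinates of $y$ are $+\infty$. Let $\phi_{k1}$ be the first marginal density of $\gamma_k$. Differentiating in $x$ shows that the signed mixture
$$\nu^x=\sum_kc_k\,\phi_{k1}(x)\,\gamma_k(\,\cdot\mid X_1=x)$$
is invisible on $G_2\times\dots\times G_q$. Hence $\nu^x=0$ for every $x$, and $\nu=0$, a contradiction. ∎

### A.2 Counting dimensions

Write $\dim E\le p$ if $E$ is covered by countably many images of $C^1$ maps defined on open subsets of $\mathbb R^p$. This property passes to $C^1$ images. It implies that $E$ is null in any space of dimension greater than $p$.

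**Lemma 3.** *Let $\Omega$ be open in a Euclidean space, and let $E\subset\Omega$ satisfy $\dim E\le p$.*

*(a) Let $H(\theta,t)$ be an analytic vector-valued map on an open subset of $\Omega\times\mathbb R^s$. The pairs with $\theta\in E$, $H(\theta,t)=0$ and $\dim\ker\partial_tH(\theta,t)\le j$ form a set of dimension at most $p+j$.*

*(b) Let $H:\Omega\times\mathbb R\to\mathbb R$ be analytic. The pairs with $\theta\in E$, $H(\theta,t)=0$ and $H(\theta,\cdot)\not\equiv0$ form a set of dimension at most $p$.*

*Proof.* (a) The case $j\ge s$ is trivial. Otherwise, near such a pair, apply the implicit function theorem to $s-j$ suitable equations. On the zero set of $H$, it expresses $s-j$ coordinates of $t$ as smooth functions of $\theta$ and the other $j$ coordinates. Countably many of these neighbourhoods cover the set.

(b) The zero $t$ has some finite order $i\ge1$. Apply (a) to $\partial_t^{i-1}H$ with $j=0$, and take the union over $i$. ∎

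Gaussian distribution functions are jointly analytic in their argument and parameters, so the lemma applies to them.

### A.3 Proof of Proposition 1

By Lemma 1(a), a critical subgrid has dimension $q\ge2$.

If $K=1$, Lemma 2 forces $q=2$ and $\nu=c(\gamma-\gamma')$, where $\gamma$ and $\gamma'$ differ only in their correlation. By Proposition C, $F$ has no zero. So there is no critical subgrid and no exceptional grid.

Let $K\ge2$ and $R=\max(4K-2,7)$. The main task is to show that critical grids of dimension $q$, with given sizes all at least $R$, form a set of dimension less than $qR$. As in [Sontag 2002], this is done by counting pairs $(\nu,G)$. Lemma 2 provides the savings.

Normalise $c_1=1$. Split the pairs into finitely many types according to $N$, the partitions into classes, the indices of the chosen active lines, and the other finite choices made below. Work within one type.

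#### The case $q=2$

Put $u=\kappa_{\{1\}}$ and $v=\kappa_{\{2\}}\le K$. Let $\alpha(k)\in\{1,\dots,u\}$ be the $\{1\}$-class of component $k$. That component has marginals $\mathcal N(\mu_{\alpha(k)},\sigma_{\alpha(k)}^2)$ and $\mathcal N(\eta_k,\tau_k^2)$, and correlation $\rho_k$. With $\omega=(c_k,\eta_k,\tau_k,\rho_k)_{k\le N}$ and $z\in\mathbb R^u$, define
$$H(\omega,z,y)=\sum_kc_k\,\Phi_2\Big(z_{\alpha(k)},\frac{y-\eta_k}{\tau_k};\rho_k\Big).$$
Then $F(x,y)=H(\omega,z(x),y)$, where $z_\alpha(x)=(x-\mu_\alpha)/\sigma_\alpha$. Coordinates are now adjoined in four steps.

*Step 1: the vector $\omega$.* Let $g$ be the number of distinct values among the conditional variances $s_k^2=\tau_k^2(1-\rho_k^2)$. Include their pattern of equalities and the signs of the $\rho_k$ in the type. Each $\rho_k$ is then either $0$, or the smooth function $\pm(1-s_k^2/\tau_k^2)^{1/2}$ on $\{s_k<\tau_k\}$. By Lemma 2(a), the coefficients have $N-u-1$ degrees of freedom. So $\omega$ ranges over a set of dimension at most
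$$(N-u-1)+2v+g.$$

*Step 2: the second axis.* By Lemma 2(c), choose $a\in G_1$ with $F(a,\cdot)\not\equiv0$. Adjoining $z=z(a)$ adds at most $u$ dimensions. Every point of $G_2$ is a zero of $H(\omega,z,\cdot)\not\equiv0$. By Lemma 3(b), adjoining all of $G_2$ adds none.

*Step 3: a second cut point of the first axis.* Choose $a'\in G_1\setminus\{a\}$. The vector $z'=z(a')$ solves the system
$$H(\omega,z',b)=0,\qquad b\in G_2.$$
Let $\lambda\in\mathbb R^u$ lie in the kernel of its Jacobian with respect to $z'$. Write $\phi,\Phi$ for the standard normal density and distribution function, and put $w_k=\lambda_{\alpha(k)}\phi(z'_{\alpha(k)})c_k$. Then
$$\sum_kw_k\,\Phi\Big(\frac{b-\eta_k-\tau_k\rho_kz'_{\alpha(k)}}{s_k}\Big)=0,\qquad b\in G_2.$$
Also $\sum_kw_k=0$ by Lemma 2(a). Thus the signed mixture $\sum_kw_k\,\mathcal N(\eta_k+\tau_k\rho_kz'_{\alpha(k)},s_k^2)$ is invisible on $G_2$, hence zero.

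By linear independence, $w$ sums to zero on each of the $g$ groups with a common variance. The linear map $\lambda\mapsto w$ is injective, so the kernel has dimension at most $N-g$. By Lemma 3(a), adjoining $z'$ adds at most $N-g$ dimensions.

*Step 4: the first axis.* Adjoining $a$ and $a'$ adds two dimensions. Since
$$z(x)=z+\frac{x-a}{a'-a}\,(z'-z),$$
$F$ is now an analytic function of its argument and the adjoined coordinates. Use an active line in direction 1 and Lemma 3(b). Adjoining all of $G_1$ adds no dimension.

The total is at most
$$(N-u-1+2v+g)+u+(N-g)+2=2N+2v+1\le6K+1.$$
This is less than $2R$, because $13<14$ for $K=2$ and $6K+1<8K-4$ for $K\ge3$.

#### The case $q\ge3$

Write $\kappa_d$ and $\kappa_{de}$ for $\kappa_{\{d\}}$ and $\kappa_{\{d,e\}}$. The measure $\nu$ is specified by a mean and a variance for each $\{d\}$-class, a covariance for each $\{d,e\}$-class, and its coefficients. By Lemma 2(a), the coefficients have at most $N-\kappa_{12}-1$ degrees of freedom.

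For each $d$, choose an active line in direction $d$, with remaining coordinates $y^{(d)}$. Adjoin the $\binom q2$ numbers $y^{(d)}_e$ with $e>d$. Then adjoin $G_1,\dots,G_q$ in this order. When $G_d$ is reached, all coordinates of $y^{(d)}$ are already present, so Lemma 3(b) shows that $G_d$ adds no dimension. The total is at most
$$p=2\sum_d\kappa_d+\sum_{\substack{d<e\\(d,e)\ne(1,2)}}\kappa_{de}+N-1+\binom q2 .$$

*If $q=3$.* A component belongs to a two-element $\{d\}$-class for at most one $d$. To see this, suppose that $\{k,l\}$ is a $\{1\}$-class. The $\{1,2\}$- and $\{1,3\}$-classes have at least two elements, so $\gamma_k$ and $\gamma_l$ agree on $\{1,2\}$ and on $\{1,3\}$. If the $\{2\}$- or $\{3\}$-class of $k$ also had two elements, it would be $\{k,l\}$. The two components would then agree on $\{2,3\}$ as well, and be equal.

Summing reciprocal class sizes over the components gives $\sum_d\kappa_d\le N(\frac12+\frac13+\frac13)\le\frac73K$. Since $\kappa_{de}\le K$,
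$$p\le\tfrac{26}3K+2<3R.$$

*If $q=4$.* By (1), $\kappa_d\le K/2$ and $\kappa_{de}\le K$. Hence $p\le11K+5<4R$.

*If $q\ge5$.* Put $h=2^{\lceil q/2\rceil}$, so that $(q-1)/h\le5/8$. By (1),
$$K\ge4,\qquad\kappa_d\le K/2,\qquad\kappa_{de}\le4K/h,\qquad1\le2K/h.$$
Therefore
$$p\le qK+\binom q2\frac{6K}h+2K\le qK\Big(1+\frac{15}8+\frac25\Big)<\frac72\,qK\le qR.$$

#### Conclusion

In every case the critical grids form a null set. By Fubini's theorem and a finite union over $S$, the set $\mathcal E$ of grids on which the model is not identifiable is null.

It remains to pass to its closure. The Pfaffian closure of the real field is o-minimal [Speissegger 1999]. It defines $\exp$, and every smooth function on a convex open semialgebraic set whose gradient it defines.

The derivatives of a Gaussian distribution function in $\boldsymbol\mu$ and $\boldsymbol\Sigma$ are constant multiples of its first and second derivatives in the argument. By (2) and (3) below, these are built from semialgebraic functions, $\exp$ and Gaussian distribution functions of lower dimension. By induction, Gaussian distribution functions are definable jointly in their argument and parameters.

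Hence $\mathcal E$ is definable. A definable null set has positive codimension, and so does its closure. ∎

### A.4 Proof of Proposition 2

Wronskians give polynomial bounds on the zeros of sums of Gaussian densities [Binyamini et al. 2026]. Here the summands are integrals of such densities. The next lemma shows that, in a suitable basis, the integrals disappear from the Wronskians.

**Lemma 4.** *Let $U(x)$ be an analytic upper triangular $L\times L$ matrix on $\mathbb R$ whose diagonal entries never vanish. Suppose that $U'=AU$, where the entries of $A$ are polynomials of degree at most one. Let $\lambda$ be a constant row vector, and let the entries $f_1,\dots,f_L$ of $\lambda U$ span a space of dimension $r$. Then each nonzero $f$ in this space satisfies $Z(f)\le r^3/2$.*

*Proof.* Put $\lambda_0=\lambda$ and $\lambda_{i+1}=\lambda_i'+\lambda_iA$. The entries of $\lambda_i$ are polynomials of degree at most $i$, and $\lambda_iU$ is the $i$-th derivative of $\lambda U$.

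Let $j_1<\dots<j_r$ be the indices $j$ for which $f_j$ is not in the span of its predecessors. Fix $s\le r$. Let $J=\{j_1,\dots,j_s\}$, and let $\Lambda$ be the matrix with rows $\lambda_0,\dots,\lambda_{s-1}$. By the Cauchy–Binet formula, the Wronskian of $f_{j_1},\dots,f_{j_s}$ is
$$W_s=\sum_{I=\{i_1<\dots<i_s\}}\det\Lambda_{\cdot,I}\,\det U_{I,J}.$$

If $i_t>j_t$ for some $t$, then $\det U_{I,J}=0$ by triangularity.

If $i_t<j_t$ for some $t$, then $f_1,\dots,f_{i_t}$ span a space of dimension at most $t-1$. So the first $i_t$ columns of $\Lambda U$ have rank at most $t-1$ at every $x$. Since $U$ is triangular and invertible, the same holds for $\Lambda$. Thus $\det\Lambda_{\cdot,I}=0$.

Only $I=J$ remains:
$$W_s=\det\Lambda_{\cdot,J}\prod_{j\in J}U_{jj}.$$
The first factor is a polynomial of degree at most $\binom s2$. It is nonzero, because linearly independent analytic functions have a nonzero Wronskian. Proposition B gives
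$$Z(f)\le r-1+2\binom{r+1}3=\frac{r^3+2r-3}3\le\frac{r^3}2.\qquad∎$$

Suppose that a grid satisfies the hypothesis of Proposition 2 and has a critical subgrid of dimension $q$. Lemma 1(a) and (1) give $2\le q\le M$. Relabel its axes as $[q]$. Take an invisible $\nu\ne0$ and an active line $x\mapsto(x,y)$ in direction 1.

The required system is a form of the differential recurrence for Gaussian orthant probabilities [Koyama and Takemura 2012]. Consider first one component $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$. Let $\phi_V$ and $F_V$ be the density and distribution function of its marginal on $V\subset[q]$, viewed as functions of $\xi\in\mathbb R^q$. Put $\partial_T=\prod_{d\in T}\partial_d$ and $(\beta^T_{ed})_{d\in T}=\boldsymbol\Sigma_{eT}\boldsymbol\Sigma_{TT}^{-1}$.

For $\emptyset\ne T\subset V$, conditioning on the coordinates in $T$ gives
$$\partial_TF_V(\xi)=\phi_T(\xi)\,\Psi_{T,V}\Big(\big(\xi_e-\mu_e-\textstyle\sum_{d\in T}\beta^T_{ed}(\xi_d-\mu_d)\big)_{e\in V\setminus T}\Big).\tag{2}$$
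Here $\Psi_{T,V}$ is a centred Gaussian distribution function, equal to $1$ if $T=V$. When $1\in T$, differentiation yields
$$\partial_1\partial_TF_V=(\partial_1\log\phi_T)\,\partial_TF_V-\sum_{e\in[q]\setminus T}\beta^T_{e1}\,\partial_{T\cup\{e\}}F_V.\tag{3}$$
The terms with $e\notin V$ are zero. Equation (3) also holds if $T\not\subset V$, since all its terms then vanish. Its coefficients are affine in $\xi$ and do not depend on $V$.

Order the subsets containing $1$ by increasing size. The matrix $\big(\partial_TF_V(x,y)\big)_{T,V}$ is upper triangular, with diagonal entries $\phi_T(x,y)>0$. By (3), it solves a system of the kind in Lemma 4.

Let $U$ be block diagonal, with one such block for each component $k$ of $\nu$. Let $\lambda$ have entry $c_k$ at position $(k,\{1\})$ and zeros elsewhere. The entries of $\lambda U$ are
$$f_{k,V}(x)=c_k\,\partial_1F_{k,V}(x,y),\qquad 1\in V\subset[q],$$
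and $\partial_1F(x,y)=\sum_kf_{k,[q]}(x)$. Components in the same $V$-class give proportional functions $f_{k,V}$. By (1), the span has dimension
$$r\le\sum_{V\ni1}\kappa_V\le2K\sum_{j=0}^{q-1}\binom{q-1}j2^{-j/2}=2K\,(1+2^{-1/2})^{q-1}.$$

The function $F(\cdot,y)$ is not identically zero. It vanishes at the $R_1$ cut points, and at $\pm\infty$ by Lemma 2(a). Its derivative is therefore nonzero and has at least $R_1+1$ zeros. Since $(1+2^{-1/2})^3<5$, Lemma 4 gives
$$R_1+1\le4\cdot5^{q-1}K^3<5^MK^3,$$
a contradiction. Finally, $5^M\le25K^{2\log_25}\le25K^5$. ∎

### A.5 Proof of Proposition 3

The case $K=1$ was settled in Section A.3, so let $K\ge2$. Parametrise mixtures by weights, means, variances and correlations. Outside a null set, $P$ has $K$ distinct weights and, on each axis, $K$ distinct component marginals.

Suppose that $P'\in\mathcal M_K$, $P'\ne P$, has the same bin probabilities. By Lemma 1(a), $P$ and $P'$ have the same one-dimensional marginals. So $P'$ has $K$ components, and on each axis they match those of $P$, weights included. The weights are distinct, so the matching is the same on all axes. After relabelling, only the correlations can differ.

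Choose axes $d<e$ for which the set $I=\{k:\rho_k\ne\rho_k'\}$ of differing $(d,e)$-correlations is nonempty. Let $C_k(a,b;\rho)$ be the bivariate Gaussian distribution function with correlation $\rho$ and the marginals of component $k$ on these axes. Then
$$\sum_{k\in I}\pi_k\big[C_k(a,b;\rho_k)-C_k(a,b;\rho_k')\big]=0,\qquad(a,b)\in G_d\times G_e.$$

Fix $l\in I$ and regard $t=(\rho_l,(\rho'_k)_{k\in I})$ as the unknown. By Proposition C, the columns of the Jacobian in $t$ are nonzero multiples of at most $K+1$ distinct Gaussian densities, evaluated on $G_d\times G_e$. Since $4K-2\ge2K+1$, they are independent by Lemma 1(b).

Apply Lemma 3(a) with $j=0$, taking for $\theta$ all free parameters of $P$ other than $\rho_l$. It places $P$ in a set of positive codimension. There are finitely many choices of $d,e,I,l$. ∎

### A.6 The threshold of Proposition 1

This section checks that $R_1=4K-3$ fails on a nonempty open set of grids. For the analogous statement about moments, see [arXiv:2612.49006, Cor. 6]. Taking products with a fixed Gaussian reduces the matter to $D=1$.

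For each $N\ge2$, we construct a combination of $N$ distinct Gaussians, with total mass zero and parameters $\theta$, with the following property. Its distribution function $F_\theta$ has $2N-3$ simple zeros at which the gradients $\partial_\theta F_\theta$ are linearly independent.

For $N=2$, take $\Phi(x)-\Phi(x/2)$. Given $F_\theta$, choose one of these zeros, $x_0$, and a small $\varepsilon$ with $\varepsilon F_\theta'(x_0)<0$. Let $F_1$ be the distribution function of the first component, and set
$$\widetilde F(x)=F_\theta(x)+\varepsilon\Big[\Phi\Big(\frac{x-t}s\Big)-F_1(x)\Big].$$

In the limiting case $t=x_0$, $s=0$, the other zeros persist, and $x_0$ is replaced by one simple zero on each side. As $\varepsilon\to0$, the $(\theta,\varepsilon)$-gradients at these two zeros tend to
$$\big(\partial_\theta F_\theta(x_0),\,-F_1(x_0)\big)\quad\text{and}\quad\big(\partial_\theta F_\theta(x_0),\,1-F_1(x_0)\big).$$
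So all $2N-2$ gradients are independent for small $\varepsilon$.

Fix such an $\varepsilon$, and take $s>0$ small with $t=x_0-s\Phi^{-1}(F_1(x_0))$. The $2N-2$ zeros persist. The point $x_0$ is a further simple zero, whose slope has the sign of $\varepsilon$. As $s\to0$, $\partial_t\widetilde F$ is of exact order $1/s$ at $x_0$ and tends to zero at the other zeros. The $2N-1$ gradients are therefore independent, which completes the induction.

From $N=3$ on, zeros of both slopes are available, so the sign of each new coefficient can be chosen. At $N=2K$ we may thus have $K$ coefficients of each sign. Then $F_\theta$ is proportional to the difference of the distribution functions of two distinct elements of $\mathcal M_K$. The map from $\theta$ to the $4K-3$ zeros is a submersion, so these zeros fill an open set of grids. ∎
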